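# On the automatic efficiency of projection-continuous location estimators at high-dimensional normal models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficiency of a robust location estimator is usually computed from its influence function. We show that in high dimensions it is decided by a continuity property. Let the sample size $n$ and the dimension $d$ tend to infinity at any relative rate. At the normal model, an equivariant estimator is asymptotically efficient if and only if it depends uniformly continuously on the one-dimensional projections of the sample, on the scale $\sqrt{d/n}$ and outside a set of small probability. Projections are compared in the Wasserstein distance or, when $d/n\to0$, in the Kolmogorov distance. The same property forces an estimator to agree asymptotically with the sample mean at a class of nonnormal laws with i.i.d. symmetric coordinates. As one consequence, the Stahel–Donoho estimator with suitably scaled Lipschitz weights is efficient at the normal model whenever $d\to\infty$ and $\limsup d/n<1/2$.

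## 1. Introduction

Many robust estimators of multivariate location are built from one-dimensional projections. Examples are the estimator of Stahel (1981) and Donoho (1982), estimators based on the half-space depth of Tukey (1975), and the minimum distance estimators of Donoho and Liu (1988). Zuo, Cui and He (2004) proved that depth-weighted means are asymptotically normal in fixed dimension. For the Stahel–Donoho estimator they found Gaussian efficiencies of 0.935, 0.957 and 0.990 in dimensions 2, 3 and 10. They also observed that the univariate location functional hardly matters, and that smooth weights do much better than hard trimming.

Efficiencies that approach one with the dimension are also known for the spatial median [Brown (1983)] and for smooth $S$-estimators [Rocke (1996) and Maronna and Yohai (2017)]. These findings rest on explicit influence functions, with $n\to\infty$ taken first. When $d$ grows with $n$, the error of several depth-based estimators is known up to a constant factor; see Chen, Gao and Ren (2018), Depersin and Lecué (2023) and Minsker and Shen (2024).

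The present paper determines which equivariant estimators are efficient at high-dimensional normal models. They are exactly those that take nearby values on any two typical samples whose projections are all close. Closeness is measured on the scale $\sqrt{d/n}$. We assume no differentiability, estimating equation or rate of convergence. Continuity has been a basic notion of robustness since Hampel (1971). Here a version of it implies full efficiency, so an inefficient equivariant estimator must be unstable even on uncontaminated data.

The closest general statement known to us is the theorem of Obenchain (1971) that the mean is the only symmetric statistic equivariant under all affine maps, singular ones included. Our theorem needs much less equivariance and applies to high-breakdown estimators.

The proof borrows three ideas. Chatterjee (2014) relates unusually small variances to the absence of low-degree Hermite terms. Montanari and Wein (2022) and Kunisky, Moore and Wein (2024) index equivariant polynomials by graphs, and the former separate trees from graphs with cycles. Ahn, Medarametla and Potechin (2016) bound the norms of the associated random matrices by traces. What we add is that continuity removes the graphs with cycles, while continuity and equivariance together remove the forests.

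Section 2 states the characterization and a finite-sample bound. Section 3 applies it to the Stahel–Donoho estimator and to the innermost regions of general depth functions. Section 4 records what remains open, and the Appendix contains the proofs.

## 2. Continuity and efficiency

A sample is an $n\times d$ matrix $x$ with rows $x_i'$, mean $\bar x$ and empirical distribution $F_x$. We write $Px=x-\mathbf 1\bar x'$ for the centered sample. The observed sample $X$ has rows

$$X_i=\theta+(\varphi(G_{i1}),\dots,\varphi(G_{id}))',\qquad i=1,\dots,n. \tag{2.1}$$

The $G_{ia}$ are independent standard normal variables, and $\varphi$ is a fixed odd function with Lipschitz constant $\ell<\infty$ and $E\varphi(G_{11})^2=1$. The *normal model* is the case $\varphi(z)=z$. Put

$$\delta=\sqrt{d/n},\qquad N=\min(n,d).$$

Limits are taken along a sequence of pairs $(n,d)$ with $N\to\infty$, and estimators may depend on $(n,d)$.

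### 2.1. The main results

We use three distances between samples:

$$\rho_{\rm op}(x,y)=\sup_{\|u\|=1}\frac{\|xu-yu\|}{\sqrt n},\qquad \rho_W(x,y)=\sup_{\|u\|=1}\frac{\|(xu)^\uparrow-(yu)^\uparrow\|}{\sqrt n},\qquad \rho_H(x,y)=\sup_H|F_x(H)-F_y(H)|.$$

Here $\uparrow$ denotes increasing rearrangement, and $H$ ranges over closed half-spaces. Thus $\rho_W$ and $\rho_H$ are the largest Wasserstein and Kolmogorov distances between corresponding projections. Note that $\|\bar x-\bar y\|\le\rho_W\le\rho_{\rm op}$. For a Borel estimator $T$ and a distance $\rho$, consider the following conditions.

**(A1)** $T(\Pi xQ'+\mathbf 1b')=QT(x)+b$ for all permutation matrices $\Pi$, signed permutation matrices $Q$ and $b\in\mathbb R^d$.

**(A2)** For every $\varepsilon>0$ there are $\eta>0$ and translation invariant Borel sets $A_n$, with $\liminf\Pr(X\in A_n)\ge1-\varepsilon$, such that

$$x,y\in A_n,\quad \rho(x,y)\le\eta\delta\quad\Longrightarrow\quad\|T(x)-T(y)\|\le\varepsilon\delta .$$

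REMARK 2.1. Every affine equivariant functional of $F_x$ satisfies (A1), and so do the usual coordinatewise estimators. Condition (A2) allows any modulus of continuity that does not deteriorate with $n$ and $d$. For $\rho_{\rm op}$ it is enough to check (A2) on centered samples, because $T(x)=\bar x+T(Px)$ and $\rho_{\rm op}(Px,Py)\le\rho_{\rm op}(x,y)$.

**THEOREM 2.1.** *Assume (2.1), (A1) and $N\to\infty$. The following statements are equivalent:*

1. $\|T(X)-\bar X\|=o_p(\delta)$;
2. *(A2) holds for $\rho_W$;*
3. *(A2) holds for $\rho_{\rm op}$.*

*They imply that $\sqrt n\,u'(T(X)-\theta)$ is asymptotically standard normal for every deterministic sequence of unit vectors $u$. At the normal model they are also equivalent to*

4. *$T$ is asymptotically efficient, that is, $\|T(X)-\theta\|^2/\delta^2\to1$ in probability,*

*and, if in addition $d/n\to0$, to*

5. *(A2) holds for $\rho_H$.*

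The substance of the theorem is that continuity implies statement 1. For Lipschitz estimators this implication has a finite-sample form.

**THEOREM 2.2.** *Assume (2.1), (A1) and $N\ge16$. Let $A$ be a Borel set that is invariant under the transformations in (A1). If $\|T(x)-T(y)\|\le K\rho_{\rm op}(x,y)$ on $A$, then*

$$E\big[\|T(X)-\bar X\|^2\,I\{X\in A\}\big]\le C\ell^2K^2\,\frac{\log\log N}{\log N}\,\frac dn ,$$

*where $C$ is an absolute constant.*

The proof expands $T(X)-\bar X$ in Hermite polynomials of the $G_{ia}$. The Poincaré inequality controls the high degrees. Each term of low degree corresponds to a bipartite graph on rows and columns, and we may integrate by parts along any edge of that graph. This expresses the term as a derivative of the estimator in the direction of a random matrix. For a well-chosen edge, the matrix is a translation plus a matrix of small operator norm. Equivariance removes the first part and continuity controls the second.

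REMARK 2.2. If $T$ is affine equivariant, the conclusions transfer to samples from $N_d(\theta,\Sigma)$, for any positive definite $\Sigma$, with errors measured in the Mahalanobis norm. In particular, $\sqrt n\,u'(T-\theta)/(u'\Sigma u)^{1/2}$ is then asymptotically standard normal.

### 2.2. Two examples

The first example shows that the use of projections is essential.

EXAMPLE 2.1. Take the normal model with $\theta=0$ and $n\ge d$, and let

$$T(x)=\bar x+\frac1n\sum_i\tanh\big(\|x_i-\bar x\|-\sqrt d\big)(x_i-\bar x).$$

On the set $\{\|Px\|_{\rm op}\le3\sqrt n\}$, whose probability tends to one, $T$ is 5-Lipschitz for the ordinary quadratic Wasserstein distance on $\mathbb R^d$.

Put $\psi_i=\tanh(\|X_i\|-\sqrt d)$. The $\psi_i$ have average $o_p(1)$, and they differ from the coefficients in $T(X)$ by $o_p(\delta)$ in root mean square. Hence $T(X)-\bar X=n^{-1}\sum\psi_iX_i+o_p(\delta)$. The summands are independent and spherically symmetric, so $\|T(X)-\bar X\|^2/\delta^2\to E\tanh^2(G_{11}/\sqrt2)>0$ in probability. Thus $T$ is inefficient.

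EXAMPLE 2.2. The choice $\varphi=\sqrt3(2\Phi-1)$ gives the uniform law on a cube. The coordinatewise midrange then has error $O_p(\sqrt d/n)$. By Theorem 2.1, every estimator satisfying (A1) and (A2) for $\rho_W$ has error $(1+o_p(1))\sqrt{d/n}$. Away from the normal model, the theorem therefore limits what projection-continuous estimators can achieve.

## 3. Depth-weighted means and depth regions

In this section the model is normal, $d\le n$, $d\to\infty$ and $Y=PX$.

### 3.1. The Stahel–Donoho estimator

Let $\mu$ and $\sigma$ be symmetric functions on $\mathbb R^n$ with $\mu(sz+c\mathbf 1)=s\mu(z)+c$ and $\sigma(sz+c\mathbf 1)=|s|\sigma(z)\ge0$. The outlyingness and projection depth of $t\in\mathbb R^d$ are

$$O(t,x)=\sup_{u\ne0}\frac{|u't-\mu(xu)|}{\sigma(xu)},\qquad PD(t,x)=\frac1{1+O(t,x)},$$

with $0/0=0$. We consider the depth-weighted mean

$$L(x)=\frac{\sum_iw_ix_i}{\sum_iw_i},\qquad w_i=W\big(PD(x_i,x)/c_d\big), \tag{3.1}$$

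and set $L(x)=\bar x$ if all weights vanish. The function $W:[0,\infty)\to[0,1]$ is fixed, Lipschitz, positive on $(0,\infty)$ and equal to 1 on $[1,\infty)$. The constants $c_d$ are of exact order $d^{-1/2}$. The weights recommended by Zuo, Cui and He (2004) have this form, with $c_d$ the population median of the depth.

We impose two conditions on $(\mu,\sigma)$.

**(B1)** For some $M<\infty$, with probability tending to one, $|\mu(Yu)|\le M\delta$ and $1/M\le\sigma(Yu)\le M$ for all unit vectors $u$.

**(B2)** For every $\varepsilon>0$ there are $\eta>0$ and Borel sets $B_n$ of centered samples, with $\liminf\Pr(Y\in B_n)\ge1-\varepsilon$, such that the following holds. If $x,y\in B_n$, $\rho_{\rm op}(x,y)\le\eta\delta$ and $\|u\|=1$, then some $v\in\mathbb R^d$ satisfies

$$\|v-u\|+|\mu(yu)-\mu(xv)|+|\sigma(yu)-\sigma(xv)|\le\varepsilon\delta .$$

The freedom to change the direction in (B2) is used when $d$ is proportional to $n$.

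**LEMMA 3.1.** *If $d/n\to\gamma\in[0,1/2)$, then the median and the median absolute deviation (Med, MAD) satisfy (B1) and (B2).*

**THEOREM 3.1.** *Under (B1) and (B2), the estimator (3.1) satisfies statements 1–4 of Theorem 2.1. In particular, this holds for the Stahel–Donoho choice $(\mu,\sigma)=(\mathrm{Med},\mathrm{MAD})$ whenever $\limsup d/n<1/2$.*

REMARK 3.1. The bound $1/2$ is the natural one. If $d<n<2d$, a hyperplane through $d$ observations contains more than half of the sample. Almost surely every observation then has projection depth zero.

### 3.2. The innermost depth regions

Let $D(t,x)\in[0,1]$ be invariant under the transformations in (A1), applied to both $t$ and $x$. Suppose that the regions

$$K_s(x)=\Big\{t:D(t,x)\ge\sup_zD(z,x)-s\delta\Big\},\qquad s>0,$$

are closed and convex. Write $c(K)$ and $R(K)$ for the center and radius of the smallest Euclidean ball containing $K$. For fixed $a>0$, define

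$$T_a(x)=\frac1a\int_0^ac(K_s(x))\,ds, \tag{3.2}$$

with $T_a(x)=\bar x$ if $K_a(x)$ is unbounded. We assume that $T_a$ is measurable. When $K_a(x)$ is bounded it contains $T_a(x)$, so the depth of $T_a$ is within $a\delta$ of the maximum. We need two conditions.

**(D1)** For some $M<\infty$, $\Pr\{R(K_{2a}(X))\le M\delta\}\to1$.

**(D2)** For every $\varepsilon>0$ there are $\eta>0$ and Borel sets $B_n$ of centered samples, with $\liminf\Pr(Y\in B_n)\ge1-\varepsilon$, on which $\rho_{\rm op}(x,y)\le\eta\delta$ implies $\sup_t|D(t,x)-D(t,y)|\le\varepsilon\delta$.

**THEOREM 3.2.** *Under (D1) and (D2), $T_a$ satisfies statements 1–4 of Theorem 2.1.*

**COROLLARY 3.1.** *Conditions (D1) and (D2) hold in each of the following cases:*

(i) *$D(t,x)=\inf_{H\ni t}F_x(H)$ is the half-space depth, and $d/n\to0$;*

(ii) *$D(t,x)=1-\sup_H|F_x(H)-N_d(t,I)(H)|$ is the minimum distance criterion, and $d/n\to0$;*

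(iii) *$D=PD$ with (Med, MAD), $d/n\to\gamma\in[0,1/2)$, and $a$ is small enough.*

*In each case $D(\bar X,X)=\sup_tD(t,X)-o_p(\delta)$. In cases (i) and (ii), $\|T_a(X^*)-\bar X\|=o_p(\delta)$ for every sample $X^*$ obtained from $X$ by replacing $o(\sqrt{nd})$ observations arbitrarily.*

## 4. Concluding remarks

At high-dimensional normal models, the efficiency of an equivariant estimator can be established by a perturbation bound. Neither an influence function nor an efficient univariate functional is needed. This accounts, in the limit, for the pattern in the efficiencies computed by Zuo, Cui and He (2004).

We have not proved that the logarithmic rate in Theorem 2.2 is sharp, and we doubt that it is. Corollary 3.1 concerns the averages (3.2) and the depth of the mean, and we do not verify (A2) for exact maximizers of depth. Finally, model (2.1) does not include heavy-tailed elliptical laws.

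## APPENDIX

We take $\theta=0$ throughout. Let $\|x\|_4=(\operatorname{tr}(x'x)^2)^{1/4}$, so that $\|x\|_{\rm op}\le\|x\|_4\le\|x\|_F$. We study maps $m:\mathbb R^{n\times d}\to\mathbb R^d$ that satisfy

$$m(\Pi xQ'+\mathbf 1b')=Qm(x) \tag{A.1}$$

for all $\Pi,Q,b$ as in (A1).

**LEMMA A.1.** *If $m$ satisfies (A.1), $\|m(x)-m(y)\|\le\|x-y\|_4$ and $N\ge16$, then*

$$E\|m(X)\|^2\le C\ell^2d\,\frac{\log\log N}{\log N}.$$

PROOF. The variance normalization of $\varphi$ is not used here, so we rescale to $\ell=1$. Convolution with a narrow Gaussian kernel preserves the hypotheses, so we may assume that $m$ is smooth. Its derivative satisfies

$$\|Dm(x)[B]\|\le\|B\|_4,\qquad Dm(x)[\mathbf 1b']=0. \tag{A.2}$$

Fix $k\ge1$ with $2k^2\le N$. The symbol $C_k$ denotes quantities bounded by $(2k)^{Ck}$ for an absolute constant $C$.

*Step 1: expansion.* Let $h_l$ be the orthonormal Hermite polynomials. For an $n\times d$ array $\alpha$ of nonnegative integers with sum $|\alpha|$, put

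$$\hat m(j,\alpha)=E\Big[m_j(X)\prod_{i,a}h_{\alpha_{ia}}(G_{ia})\Big].$$

Each $m_j(X)$ is a 1-Lipschitz function of $G$ in the Frobenius norm. Hence

$$\sum_{j,\alpha}|\alpha|\,\hat m(j,\alpha)^2=\sum_jE\|\nabla_Gm_j(X)\|^2\le d. \tag{A.3}$$

The terms with $|\alpha|>k$ therefore contribute at most $d/k$ to $E\|m(X)\|^2$.

Changing the sign of a column shows that $\hat m(j,\alpha)=0$ unless the $j$th column sum of $\alpha$ is odd and all other column sums are even. In particular, $Em(X)=0$.

Each remaining pair $(j,\alpha)$ with $|\alpha|\le k$ has a *pattern* $\Gamma$. This is the unlabeled simple bipartite graph whose edges are the nonzero cells of $\alpha$ and whose vertices are the rows and columns meeting those cells. Each edge $e$ carries its entry $l_e$, and the column $j$ is marked as the root $o$. There are at most $C_k$ patterns.

A *labeling* $\lambda$ of $\Gamma$ assigns distinct rows to its row vertices and distinct columns to its column vertices. Suppose that $\Gamma$ has $p$ row vertices and $q$ column vertices, and put $w=n^pd^q$. The number $L_\Gamma$ of labelings lies in $[w/2,w]$. By (A.1), $\hat m$ takes a single value $\hat m_\Gamma$ on all of them, so $\Gamma$ contributes at most $w\hat m_\Gamma^2$. We shall prove that

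$$|L_\Gamma\hat m_\Gamma|\le C_k\sqrt{dw}\,N^{-1/4}. \tag{A.4}$$

*Step 2: integration by parts.* Choose an edge $e_0$ with row end $r$, column end $c$ and entry $l$. Put $f=l^{-1/2}\varphi'h_{l-1}$, and let $g\sim N_d(0,I)$ be independent of $G$. Define the random matrix

$$A_{ia}=\sum_{\lambda:\,\lambda(e_0)=(i,a)}g_{\lambda(o)}\,f(G_{ia})\prod_{e\ne e_0}h_{l_e}(G_{\lambda(e)}).$$

For a standard normal $Z$ and a Lipschitz function $\psi$, we have $E[\psi(Z)h_l(Z)]=l^{-1/2}E[\psi'(Z)h_{l-1}(Z)]$. Apply this in the variable $G_{\lambda(e_0)}$, sum over $\lambda$, and use $Egg'=I$. The result is

$$L_\Gamma\hat m_\Gamma=E\big[g'Dm(X)[A]\big].$$

Let $\beta=Ef(Z)$, so that $|\beta|\le1$. Write $A=A^0+\beta A^1$, where $f$ is replaced by $f-\beta$ in $A^0$ and by 1 in $A^1$. By (A.2), every random matrix $B$ satisfies

$$\big|E\big[g'Dm(X)[B]\big]\big|\le\sqrt d\,\big(E\|B\|_4^2\big)^{1/2}. \tag{A.5}$$

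*Step 3: a trace bound.* Let $B=A^0$, or let $B=A^1$ with $e_0$ on a cycle of $\Gamma$. We claim that

$$E\|B\|_4^4\le C_kw^2/N. \tag{A.6}$$

Call an edge *active* if it carries a mean-zero factor. All edges are active for $A^0$, and all but $e_0$ are active for $A^1$. In both cases every vertex meets an active edge, and a path of active edges joins $r$ to $c$.

Now $E\|B\|_4^4=\sum E\,B_{ia}B_{i'a}B_{i'a'}B_{ia'}$ is a sum over quadruples of labelings with

$$\lambda_1(c)=\lambda_2(c),\quad\lambda_2(r)=\lambda_3(r),\quad\lambda_3(c)=\lambda_4(c),\quad\lambda_4(r)=\lambda_1(r).$$

Each term is at most $C^k$ in absolute value, by Hölder's inequality and the bound $(Eh_l(Z)^4)^{1/4}\le3^{l/2}$. By independence, a term vanishes unless every cell occupied by an active edge under one labeling is also occupied under another. In a nonzero term, every row or column that is used is therefore used by at least two labelings.

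Suppose that none is used by three labelings. For a vertex $v$, let $\pi(v)\in\{2,3,4\}$ be the index of the unique other labeling that uses the row or column $\lambda_1(v)$. The cell of an active edge is shared with another labeling, so $\pi$ has the same value at both ends of that edge. Following the active path gives $\pi(r)=\pi(c)$. But $\pi(r)=4$ and $\pi(c)=2$, a contradiction.

A nonzero term thus uses at most $2p$ rows and at most $2q$ columns, and one of these bounds is strict. There are at most $C_k$ ways to specify which labels coincide. This proves (A.6).

*Step 4: choice of the edge.* If $\Gamma$ has a cycle, choose $e_0$ on it. Then (A.5) and (A.6) give (A.4).

Otherwise $\Gamma$ is a forest with at least one edge, so it has a leaf other than the root. Let $e_0$ be the edge at that leaf. The part $A^0$ is again handled by (A.6).

If the leaf is a column, then $l$ is even. Since $\varphi'$ is even, $f$ is odd and $\beta=0$. So (A.4) holds.

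If the leaf is the row $r$, then $A^1_{ia}$ is a sum over those labelings of $\Gamma-r$ that send $c$ to $a$ and avoid row $i$. Write $A^1=\mathbf 1b'-A^2$. Here $b_a$ is the sum without the restriction on row $i$, and $A^2_{ia}$ is the sum over the labelings that do use row $i$. The term $\mathbf 1b'$ contributes nothing, by (A.2).

The summands of $A^2_{ia}$ have second moment one, and two of them are orthogonal unless they occupy the same cells. Each summand is therefore correlated with at most $C_k$ others. There are at most $w/n$ labelings of $\Gamma-r$, and each occurs in at most $k$ entries of $A^2$. Hence $E\|A^2\|_F^2\le C_kw/n$, and (A.5) gives (A.4).

*Step 5: conclusion.* By (A.4), $w\hat m_\Gamma^2\le C_kdN^{-1/2}$. Summing over patterns gives

$$E\|m(X)\|^2\le d/k+(2k)^{Ck}dN^{-1/2}.$$

For large $N$, take $k=\lfloor c_0\log N/\log\log N\rfloor$ with a small absolute constant $c_0$. For bounded $N$, use $E\|m(X)\|^2\le d$, which follows from (A.3). $\square$

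The next lemma is a known result.

**LEMMA A.2.** *There is an absolute constant $C_0$ such that every $K$-Lipschitz map from a subset of $(\mathbb R^{n\times d},\|\cdot\|_4)$ into Euclidean space has a $C_0K$-Lipschitz extension to the whole space.*

Indeed, $\|x+y\|_4^2+\|x-y\|_4^2\le2\|x\|_4^2+6\|y\|_4^2$ [Ball, Carlen and Lieb (1994)]. A norm with this property has Markov type 2 with an absolute constant [Naor, Peres, Schramm and Sheffield (2006)]. Lipschitz maps from subsets of a space of Markov type 2 into a Hilbert space extend, with a loss depending only on that constant [Ball (1992)].

For $f:\mathbb R^{n\times d}\to\mathbb R^d$, let $f^\circ(x)$ be the average of $Q'f(\Pi PxQ')$ over all $\Pi$ and $Q$. Then $f^\circ$ satisfies (A.1), and its Lipschitz constant for $\|\cdot\|_4$ is at most that of $f$.

PROOF OF THEOREM 2.2. On the centered members of $A$, the map $\sqrt n\,T$ is $K$-Lipschitz for $\|\cdot\|_4$. Extend it to a map $f$ by Lemma A.2. Since $A$ is invariant, $f^\circ(x)=\sqrt n(T(x)-\bar x)$ on $A$. Apply Lemma A.1 to $f^\circ/(C_0K)$. $\square$

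In the rest of the Appendix, $F=N_d(0,I)$. A *slab* of width $\zeta$ is a set $\{z:u'z\in J\}$ with $\|u\|=1$ and $J$ an interval of length $\zeta$. At the normal model with $d\le n$, the bounds

$$\|X\|_{\rm op}\le3\sqrt n,\qquad\|\bar X\|\le2\delta,\qquad\sup_H|F_Y(H)-F(H)|\le C\delta \tag{A.7}$$

hold with probability tending to one; see Vershynin (2018).

**LEMMA A.3.** *Assume the normal model, $d\to\infty$ and $d/n\to0$. For every $\kappa>0$ there are $\zeta\in(0,1)$ and translation invariant sets $A_n$, with $\liminf\Pr(X\in A_n)\ge1-\kappa$, such that for $x,y\in A_n$:*

(a) $|F_{Px}(S)-F(S)|\le\kappa\delta$ *for every slab $S$ of width at most $\zeta$;*

(b) $\rho_H(x,y)\le3\kappa\delta+2\rho_W(x,y)/\zeta$;

(c) $\min(\|\bar x-\bar y\|,1)\le4\kappa\delta+4\rho_H(x,y)/\zeta$.

PROOF. Slabs have VC dimension $O(d)$, and those of width at most $\zeta$ have probability at most $\zeta$. For $\zeta\le1/2$, the local maximal inequality for VC classes [Koltchinskii (2011), Theorem 3.12] gives

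$$E\sup_S|F_X(S)-F(S)|\le C\big(\delta\sqrt{\zeta\log(1/\zeta)}+\delta^2\log(1/\zeta)\big).$$

Also $|F(S+\bar X)-F(S)|\le\zeta\|\bar X\|$. Thus (a) holds with limiting probability as close to one as we wish, if $\zeta$ is small.

Let $\psi$ truncate a real number at $\pm1/\zeta$, and put $r(z)=z-\psi(z)$. The process $n^{-1}\sum r(u'X_i)$ is centered and has sub-Gaussian increments with constant $C\|u-v\|/\sqrt n$. Use Bernstein's inequality on a $\tau$-net of the sphere and Dudley's inequality at distances below $\tau$. This gives

$$\limsup\ \delta^{-1}E\sup_{\|u\|=1}\Big|\frac1n\sum_ir(u'X_i)\Big|\le C\big(\|r(Z)\|_{\psi_1}+\tau\big)\sqrt{\log(3/\tau)}.$$

The subexponential norm $\|r(Z)\|_{\psi_1}$ tends to zero with $\zeta$, so the right side can be made arbitrarily small. On (A.7), for large $n$, replacing $X_i$ by $Y_i$ changes the average by at most $18\delta/(1/\zeta-1)^2$. Since $\sum u'Y_i=0$, we may for small $\zeta$ define $A_n$ by (a) and the requirements

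$$\Big|\int\psi(u'z)\,F_{Px}(dz)\Big|\le\kappa\delta,\qquad F_{Px}\{|u'z|\le1/\zeta-1\}\ge\tfrac12\qquad(\|u\|=1).$$

To prove (b), we may assume that $\rho_W(x,y)\le\zeta$. The function $\zeta^{-1}\int_0^\zeta I\{u'z\le t+s\}\,ds$ is $1/\zeta$-Lipschitz in $u'z$. It differs from $I\{u'z\le t\}$ by an average of slab indicators. Hence $\rho_H(Px,Py)\le2\kappa\delta+\rho_W(x,y)/\zeta$. By (a), translating $Py$ by $\bar y-\bar x$ changes the mass of a half-space by at most $\kappa\delta+\rho_W(x,y)$. This gives (b).

To prove (c), let $b=\bar y-\bar x\neq0$ and $u=b/\|b\|$. The mean of $\psi(u'(z-\bar x))$ is at most $\kappa\delta$ under $F_x$ and at least $\min(\|b\|,1)/2-\kappa\delta$ under $F_y$. The two means differ by at most $2\rho_H(x,y)/\zeta$. $\square$

PROOF OF THEOREM 2.1. Suppose that statement 1 holds. The sets $\{\|T(x)-\bar x\|\le\varepsilon\delta/3\}$ are translation invariant and have probability tending to one. Since $\|\bar x-\bar y\|\le\rho_W$, statement 2 follows. Statement 2 implies 3 because $\rho_W\le\rho_{\rm op}$.

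Now assume statement 3. Let $m(x)$ be the nearest point to $\sqrt n(T(x)-\bar x)$ in the ball of radius $\sqrt d$ about the origin. This map satisfies (A.1). Fix $\varepsilon\in(0,1)$, and take $\eta\le\varepsilon$ and $A_n$ from (A2). For $x,y\in A_n$,

$$\|m(x)-m(y)\|\le2\varepsilon\sqrt d+2\|x-y\|_4/\eta. \tag{A.8}$$

The first term suffices if $\|x-y\|_{\rm op}\le\eta\sqrt d$, and the second suffices otherwise.

Among the centered members of $A_n$, choose a maximal set that is $\varepsilon\eta\sqrt d$-separated for $\|\cdot\|_4$. By (A.8), $m$ is $4/\eta$-Lipschitz on this set. Extend it by Lemma A.2, project the values onto the same ball, and call the result $f$. For $x\in A_n$, comparison with a nearby point of the separated set gives

$$\|f(Px)-m(x)\|\le(4C_0+4)\varepsilon\sqrt d .$$

Off $A_n$ the difference is at most $2\sqrt d$. The law of $X$ is invariant under $X\mapsto\Pi XQ'$, so Jensen's inequality yields

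$$\limsup d^{-1}E\|f^\circ(X)-m(X)\|^2\le C\varepsilon .$$

The Lipschitz constant $4C_0/\eta$ does not depend on $(n,d)$. Lemma A.1 therefore gives $E\|f^\circ(X)\|^2=o(d)$. Since $\varepsilon$ is arbitrary, $E\|m(X)\|^2=o(d)$, which is statement 1.

Put $V=T(X)-\bar X$. Its law is invariant under signed permutations, so $E[(u'V)^2/\|V\|^2]\le1/d$, with $0/0=0$. Under statement 1, $\sqrt n\,u'V=o_p(1)$. The variables $u'X_i$ have variance one and uniformly bounded fourth moments. Asymptotic normality follows from Lyapunov's theorem.

At the normal model $V$ is independent of $\bar X$. Hence

$$\|T(X)\|^2/\delta^2=1+o_p(1)+\|V\|^2/\delta^2+o_p(1)\|V\|/\delta ,$$

so statements 1 and 4 are equivalent. Finally, let $d/n\to0$. Statement 1 implies 5 by Lemma A.3(c), and statement 5 implies 2 by Lemma A.3(b). In each case we choose $\kappa$ first, then $\eta$, and intersect the sets involved. $\square$

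PROOF OF LEMMA 3.1. *The case $\gamma=0$.* By (A.7), $\mathrm{Med}(Yu)=O(\delta)$ and $\mathrm{MAD}(Yu)=\Phi^{-1}(3/4)+O(\delta)$ uniformly in unit $u$. This gives (B1).

Let $x,y$ be centered samples that satisfy these bounds and lie in the set of Lemma A.3. If $\rho_{\rm op}(x,y)\le\kappa\zeta\delta$, then $\rho_H(x,y)\le5\kappa\delta$. Write $\mu_0$ and $\sigma_0$ for the Med and MAD of $xu$. Each of the intervals $(-\infty,\mu_0]$ and $[\mu_0-\sigma_0,\mu_0+\sigma_0]$ contains at least half of $xu$.

Extend either interval to the right by $s=C\kappa\delta$, with $C$ a large absolute constant. By Lemma A.3(a), for large $n$ this adds mass greater than $10\kappa\delta$. The extended interval therefore contains more than half of $yu$. By symmetry in $x$ and $y$, the medians differ by at most $s$ and the MADs by at most $2s$. Thus (B2) holds with $v=u$.

*The case $\gamma>0$.* The upper bounds in (B1) follow from $\|Y\|_{\rm op}\le3\sqrt n$. For the lower bound, suppose that $\mathrm{MAD}(Xu)\le\tau$ for a unit vector $u$. Then some $\lceil n/2\rceil$ entries of $Xu$, after centering, have norm at most $\tau\sqrt n$. On (A.7), the same holds with $4\tau\sqrt n$ at a point of a $\tau$-net of the sphere. By the lower tail bound for a chi-squared variable, this event has probability at most

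$$2^n(3/\tau)^d(C\tau)^{\lceil n/2\rceil-1}.$$

Since $\gamma<1/2$, the bound tends to zero for small fixed $\tau$.

For (B2) we use a decomposition of the type introduced by Kashin (1977). Let $\Lambda=\{\lambda\in\mathbb R^n:\|\lambda\|=1,\ \|\lambda\|_1\le\tau\sqrt n\}$, with a new constant $\tau$, and let $g_j\sim N_j(0,I)$. The inequality of Gordon (1988) states that

$$E\min_{\lambda\in\Lambda}\|X'\lambda\|\ge E\|g_d\|-E\max_{\lambda\in\Lambda}g_n'\lambda .$$

For every $s>0$, the last expectation is at most $\sqrt n\,\{s\tau+(E(|Z|-s)_+^2)^{1/2}\}$. Choose $s$ large and then $\tau$ small. By Gaussian concentration, the minimum exceeds $\sqrt{\gamma n}/2$ with probability tending to one. On (A.7) we also have $\|X'\lambda\|\le\|Y'\lambda\|+2\|\lambda\|_1$. Thus, with probability tending to one, $x=Y$ satisfies

$$\sqrt n\,\|\lambda\|\le C_\gamma\big(\|x'\lambda\|+\|\lambda\|_1\big)\qquad\text{for all }\lambda\in\mathbb R^n .$$

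The expression in parentheses is the support function of $\{xh+e:\|h\|\le1,\ \|e\|_\infty\le1\}$. That convex set therefore contains the Euclidean ball of radius $\sqrt n/C_\gamma$.

If $\rho_{\rm op}(x,y)\le\eta\delta$, we can now write $(y-x)u=xh+e$ with $\|h\|,\|e\|_\infty\le C_\gamma\eta\delta$. With $v=u+h$ this reads $yu=xv+e$. Adding $e$ changes Med by at most $\|e\|_\infty$ and MAD by at most $2\|e\|_\infty$. This proves (B2). $\square$

PROOF OF THEOREM 3.1. Fix $\varepsilon\in(0,1)$, and take $\eta\le\varepsilon$ and $B_n$ from (B2). Restrict $B_n$ to samples that satisfy the bounds in (B1) and $\|x\|_{\rm op}\le3\sqrt n$. The constants below do not depend on $\varepsilon$. On $B_n$,

$$\|t\|/M-\delta\le O(t,x)\le M\|t\|+M^2\delta . \tag{A.9}$$

Let $x,y\in B_n$ with $\rho_{\rm op}(x,y)\le\eta\delta$. For a unit vector $u$ and the corresponding $v$,

$$|u'\tilde t-\mu(yu)|\le\|t-\tilde t\|+\varepsilon\delta(1+\|t\|)+O(t,x)\big(\sigma(yu)+\varepsilon\delta\big).$$

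Divide by $\sigma(yu)$ and use (A.9) to get

$$1+O(\tilde t,y)\le(1+C\varepsilon\delta)(1+O(t,x))+M\|t-\tilde t\|. \tag{A.10}$$

We have $w_i=W(1/b_i)$ with $b_i=\max\{1,c_d(1+O(x_i,x))\}$. By (A.10) and symmetry,

$$|w_i(x)-w_i(y)|\le C|\log b_i(x)-\log b_i(y)|\le C\varepsilon\delta+C\|x_i-y_i\|/\sqrt d .$$

Since $\|x-y\|_F\le\sqrt d\,\|x-y\|_{\rm op}\le\eta d$, it follows that $\|w(x)-w(y)\|\le C\varepsilon\sqrt d$.

At least half of the rows have $\|x_i\|^2\le18d$, so (A.9) gives $\sum w_i\ge n/C$. The normalized weights $p=w/\sum w_i$ therefore satisfy $\|p\|\le C/\sqrt n$ and $\|p(x)-p(y)\|\le C\varepsilon\sqrt d/n$. Consequently,

$$\|L(x)-L(y)\|\le\|x\|_{\rm op}\|p(x)-p(y)\|+\|x-y\|_{\rm op}\|p(y)\|\le C\varepsilon\delta .$$

By Remark 2.1, (A2) holds for $\rho_{\rm op}$, and Theorem 2.1 applies. For (Med, MAD), Lemma 3.1 gives statement 1 along every subsequence on which $d/n$ converges, and hence along the whole sequence. $\square$

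PROOF OF THEOREM 3.2. We use a classical property of circumcenters. For compact convex $K$, the point $c(K)$ is a convex combination of points of $K$ at distance $R(K)$ from it. Hence $\max_{t\in K}\|t-z\|^2\ge R(K)^2+\|z-c(K)\|^2$ for all $z$. In particular,

$$K\subset K'\quad\Longrightarrow\quad\|c(K)-c(K')\|^2\le R(K')^2-R(K)^2. \tag{A.11}$$

Write $R_s=R(K_s(x))$. Suppose that $R_{2a}\le M\delta$ and $\sup_t|D(t,x)-D(t,y)|\le\varepsilon\delta$, where $\varepsilon<a/2$. For $2\varepsilon<s\le a$, both $K_s(x)$ and $K_s(y)$ lie between $K_{s-2\varepsilon}(x)$ and $K_{s+2\varepsilon}(x)$. By (A.11), their centers differ by at most $2(R_{s+2\varepsilon}^2-R_{s-2\varepsilon}^2)^{1/2}$. Moreover,

$$\int_{2\varepsilon}^a\big(R_{s+2\varepsilon}^2-R_{s-2\varepsilon}^2\big)\,ds\le4\varepsilon M^2\delta^2 .$$

For $s\le2\varepsilon$, both centers lie in $K_{2a}(x)$ and differ by at most $2M\delta$. The Cauchy–Schwarz inequality now gives

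$$\|T_a(x)-T_a(y)\|\le8M\delta\sqrt{\varepsilon/a}. \tag{A.12}$$

Thus (D1) and (D2) imply (A2) for $\rho_{\rm op}$, and Theorem 2.1 applies. $\square$

PROOF OF COROLLARY 3.1. In all three cases the regions are intersections of closed half-spaces.

In cases (i) and (ii), $|D(t,x)-D(t,y)|\le\rho_H(x,y)$, so (D2) follows from Lemma A.3(b). By (A.7), $D(t,Y)$ is uniformly within $C\delta$ of $\Phi(-\|t\|)$ in case (i) and of $2\Phi(-\|t\|/2)$ in case (ii). This gives (D1). Replacing $o(\sqrt{nd})$ observations moves a sample by $o(\delta)$ in $\rho_H$. Inequality (A.12) needs the radius bound only for $x$, so it yields the assertion about $X^*$.

In case (iii), (D2) follows from (A.10). By (A.9), the maximal depth is at least $1/(1+M^2\delta)$. If $2a\le M^2/\{(1+M^2)(1+2M^2)\}$, then $O(t,Y)\le2M^2\delta$ on $K_{2a}(Y)$. A second use of (A.9) gives (D1).

Theorem 3.2 applies to every smaller value of $a$ as well. A diagonal argument gives $a_n\to0$ with $\|T_{a_n}(X)-\bar X\|=o_p(\delta)$. With probability tending to one, the depth of $T_{a_n}(X)$ is within $a_n\delta$ of the maximum. Moving a point by $o_p(\delta)$ changes its depth by $o_p(\delta)$. This follows from Lemma A.3(a) in case (i), and from Lipschitz continuity in $t$ in the other two cases. $\square$

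## REFERENCES

AHN, K., MEDARAMETLA, D. and POTECHIN, A. (2016). Graph matrices: Norm bounds and applications. arXiv:1604.03423.

BALL, K. (1992). Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.* **2** 137–172.

BALL, K., CARLEN, E. A. and LIEB, E. H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* **115** 463–482.

BROWN, B. M. (1983). Statistical uses of the spatial median. *J. Roy. Statist. Soc. Ser. B* **45** 25–30.

CHATTERJEE, S. (2014). *Superconcentration and Related Topics.* Springer, Cham.

CHEN, M., GAO, C. and REN, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* **46** 1932–1960.

DEPERSIN, J. and LECUÉ, G. (2023). On the robustness to adversarial corruption and to heavy-tailed data of the Stahel–Donoho median of means. *Inf. Inference* **12** 814–850.

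DONOHO, D. L. (1982). Breakdown properties of multivariate location estimators. Qualifying paper, Harvard Univ.

DONOHO, D. L. and LIU, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* **16** 552–586.

GORDON, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* **1317** 84–106. Springer, Berlin.

HAMPEL, F. R. (1971). A general qualitative definition of robustness. *Ann. Math. Statist.* **42** 1887–1896.

KASHIN, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Math. USSR-Izv.* **11** 317–333.

KOLTCHINSKII, V. (2011). *Oracle Inequalities in Empirical Risk Minimization and Sparse Recovery Problems.* Springer, Heidelberg.

KUNISKY, D., MOORE, C. and WEIN, A. S. (2024). Tensor cumulants for statistical inference on invariant distributions. arXiv:2404.18735.

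MARONNA, R. A. and YOHAI, V. J. (2017). Robust and efficient estimation of multivariate scatter and location. *Comput. Statist. Data Anal.* **109** 64–75.

MINSKER, S. and SHEN, Y. (2024). Improved performance guarantees for Tukey's median. arXiv:2410.00219.

MONTANARI, A. and WEIN, A. S. (2022). Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.

NAOR, A., PERES, Y., SCHRAMM, O. and SHEFFIELD, S. (2006). Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.* **134** 165–197.

OBENCHAIN, R. L. (1971). Multivariate procedures invariant under linear transformations. *Ann. Math. Statist.* **42** 1569–1578.

ROCKE, D. M. (1996). Robustness properties of $S$-estimators of multivariate location and shape in high dimension. *Ann. Statist.* **24** 1327–1345.

STAHEL, W. A. (1981). Robust estimation: Infinitesimal optimality and covariance matrix estimators (in German). Ph.D. thesis, ETH Zürich.

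TUKEY, J. W. (1975). Mathematics and the picturing of data. In *Proc. International Congress of Mathematicians* **2** 523–531.

VERSHYNIN, R. (2018). *High-Dimensional Probability.* Cambridge Univ. Press.

ZUO, Y., CUI, H. and HE, X. (2004). On the Stahel–Donoho estimator and depth-weighted means of multivariate data. *Ann. Statist.* **32** 167–188.
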